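# Sharp thresholds for oracle risk and oracle recovery in sign-constrained feature selection and grouping

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear regression whose coefficients are non-negative, sparse and constant on unknown groups. We first weaken the condition under which constrained least squares reproduces the oracle estimator. We then find, with exact constants, the separation at which the oracle mean-squared error becomes attainable. The design is arbitrary and enters only through an eigenvalue at the true coefficient vector. When there are many groups, this separation is strictly smaller than the one needed to recover them. We determine the latter exactly in two regimes, and its square within a factor 9/8 in general.

**Keywords** Feature grouping · Feature selection · Minimax risk · Non-negative · Phase transition

## 1 Introduction

In a large regression problem, many predictors may have no effect and many others may share a common effect. We consider the model

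$$y=X\beta^0+\epsilon,\tag{1}$$

where $X$ is an $n\times p$ matrix and $\beta^0\ge0$ has at most $s$ positive entries. These entries take $K^0$ distinct values, with $1\le K^0\le K\le s\le p$. The oracle estimator $\hat\beta^{\rm ora}$ is the non-negative least squares fit on the true groups. Two questions arise: when can $\hat\beta^{\rm ora}$ be recovered from the data, and when can its risk $K^0\sigma^2/n$ be attained?

Shen et al. (2012), Zhu et al. (2013) and Ke et al. (2015) obtained oracle results without sign constraints. Qin et al. (2021, Theorem 1) treated the non-negative case. Besides an eigenvalue condition and a signal condition, they assume

$$C_{\min}\ge 10\sigma^2n^{-1}\left(\log n+\tfrac12\log\log n+3\log p+\bar T+\bar K/2\right).\tag{2}$$

Here $C_{\min}$ measures the separation from wrong groupings, and the complexity term $\bar T$ can be of order $s$. Their constrained estimator then differs from the oracle with probability $O(n^{-1}(\log n)^{-1/2})$ and has risk $K^0\sigma^2(1+o(1))/n$.

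The strongest comparable result known to us is that of Wang et al. (2024). It requires a squared separation per misgrouped feature of $\sigma^2\{d\log(pK)+12\}/n$ with $d>27$, and comes with a lower bound up to constants. Behdin et al. (2026) require order $\sigma^2\log p/n$ for categorical predictors with clusters of comparable size.

Exact constants are known for independent observations. Butucea et al. (2018) found the support recovery threshold in the sequence model. Ndaoud (2019) showed that oracle risk and support recovery are distinct problems there. Chen and Yang (2021) found the clustering threshold for balanced Gaussian mixtures with logarithmically many components.

This paper has three contributions. First, we replace (2) and its two side conditions by one weaker condition, in which only false positives cost $\log p$.

Second, and mainly, we find the threshold for oracle risk. Measure the smallest positive coefficient $a$ and the smallest gap $b$ in units of $\sigma/\sqrt{n\kappa_0}$, where $\kappa_0$ bounds a local eigenvalue at $\beta^0$. When $s/K\to\infty$, the threshold is

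$$a=\sqrt{2\log(p/K)}+\sqrt{2\log(s/K)},\qquad b=\sqrt{8\log(s/K)}.$$

Above it, the risk $K\sigma^2(1+o(1))/n$ is attainable on every design. Below it, the minimax risk is of larger order on every nearly isometric design.

Third, we show that the gap needed for recovery is $b^2=\max\{8\log s,16\log K\}$. It is free of $p$ and changes form at $K=\sqrt s$. In the most general case our sufficient condition for recovery loses a factor $9/8$.

Section 2 treats constrained least squares, and Sect. 3 develops the thresholds. Section 4 compares the conditions and Sect. 5 concludes. All proofs are in the Appendix.

We use the following notation. A grouping $G=(G_0,G_1,\dots,G_k)$ is a partition of $\{1,\dots,p\}$ with a distinguished, possibly empty, zero group $G_0$. We put $K(G)=k$. The span of the indicator vectors of $G_1,\dots,G_k$ is $L_G$, and $P_G$ is the projection onto $V_G=XL_G$. The true grouping is $G^0$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, $H$ is Shannon entropy, and $x_+=\max\{x,0\}$.

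## 2 Constrained least squares problem

Let $\mathcal T$ be a family of groupings with $K(G)\le K$. We require it to contain $G^0$ and the $K^0$ groupings obtained by moving one positive group of $G^0$ into the zero group. Let $\hat\beta^{\rm cons}$ minimize $\|y-X\beta\|^2$ over the non-negative vectors of $\bigcup_{G\in\mathcal T}L_G$. This covers the estimator of Qin et al. (2021) with its truncated constraints replaced by their $\ell_0$ limits.

For a fixed $\eta\in(0,1)$, define

$$D_G=\|(I-P_G)X\beta^0\|^2,\qquad r_G=\dim V_G-\dim(V_G\cap V_{G^0}),$$

$$\Upsilon=\sum_{G\in\mathcal T\setminus\{G^0\}}2^{r_G/2}\exp\left\{-\frac{D_G}{8(1+\eta)\sigma^2}\right\}.$$

We assume the following throughout.

(A1) $X$ is fixed and $\epsilon\sim N(0,\sigma^2I)$.

**Theorem 1** *If $\Upsilon<1$, then $\mathrm{pr}(\hat\beta^{\rm cons}\ne\hat\beta^{\rm ora})\le3\Upsilon$ and*

$$n^{-1}E\|X\hat\beta^{\rm cons}-X\beta^0\|^2=n^{-1}K^0\sigma^2\{1+O(\Upsilon^{1/2})\},$$

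*where the implied constant depends only on $\eta$.*

To compare with (2), take the family of Qin et al. on the complete graph, with at least one null feature, and let $\eta=1/4$. By their definitions, at most $p^{2i}e^{i\bar T}$ candidates miss exactly $i\ge1$ active features. Each has $r_G\le i\bar K$ and $D_G\ge inC_{\min}$. By permutation symmetry, the candidates with $i=0$ obey the bounds for $i=1$. Hence (2) alone gives $\Upsilon=O(n^{-1}(\log n)^{-1/2})$.

There is also a sufficient condition without $\bar T$. Give the positive groups of each $G$ distinct labels in $\{1,\dots,K\}$, and give zero groups the label 0. Let $d_0$ and $d_1$ count the null and the active features whose label differs from that in $G^0$. Then $r_G\le d_0+d_1$, and at most $(pK)^{d_0}(sK)^{d_1}/(d_0!d_1!)$ groupings have given counts. Thus $\Upsilon\le e^{2\delta}-1$ whenever

$$D_G\ge8(1+\eta)\sigma^2\{d_0\log(2pK/\delta)+d_1\log(2sK/\delta)\}\quad\text{for all }G\in\mathcal T.$$

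## 3 Minimax method

### 3.1 Interpolation method

We begin with two general tools. Let $\beta$ be a random vector with finite support, and let $G$ be a function of $\beta$. We observe $W\beta+\xi$, where $\xi$ is standard normal, and write

$$w_g=\mathrm{pr}(G=g\mid\text{data}),\qquad m_g=E(\beta\mid\text{data},G=g),\qquad m=\sum_gw_gm_g.$$

**Lemma 1** *Let $F$ be smooth and homogeneous of degree one on the open positive orthant. Suppose its derivatives $F_g,F_{gg'}$ are bounded by polynomials in the coordinates and their reciprocals. Then $\Psi=EF(w)$ depends on $W$ only through $\Gamma=W^\top W$. Along a segment $\Gamma_0+xD$ of positive semidefinite matrices,*

$$\frac{d\Psi}{dx}=\frac12E\sum_{g,g'}F_{gg'}(w)w_gw_{g'}\,m_g^\top Dm_{g'}
=-\frac14E\sum_{g\ne g'}F_{gg'}(w)w_gw_{g'}\,(m_g-m_{g'})^\top D(m_g-m_{g'}).$$

This is the interpolation of Slepian (1962) applied to posterior probabilities. It contains the identity of Guo et al. (2005) between information and mean-squared error. For simple hypotheses it yields monotonicity in the pairwise distances, forms of which are due to Corradini and Strokorb (2024) and Aishwarya and Li (2024).

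The second tool is a version of the classical minimax theorem (Le Cam 1986).

**Lemma 2** *In model (1), let $\Theta$ be any parameter set and $\mathcal A$ a closed convex subset of a Euclidean space. For $\beta\in\Theta$, let $\ell_\beta\ge0$ be continuous and convex on $\mathcal A$, with $\|v\|^2\le C_\beta\{1+\ell_\beta(v)\}$, and let $c_\beta\in\mathbb R$. Suppose every finitely supported prior $\pi$ admits a bounded, possibly randomized, rule with Bayes risk at most $\sum\pi_\beta c_\beta$. Then a single non-randomized rule has risk at most $c_\beta$ at every $\beta\in\Theta$.*

### 3.2 Formulation of the minimax problem

From now on the positive groups are ordered. For $\beta\ge0$, the grouping $G(\beta)$ lists them by increasing value. Let $\mathbb G$ be the set of groupings with $1\le K(g)\le K$ and at most $s$ features outside the zero group.

For $g\in\mathbb G$, the cell $\Theta_g$ consists of the $\beta\ge0$ with $G(\beta)=g$ whose positive values are at least $a$ and whose distinct positive values differ by at least $b$. Each cell is convex. Put $\Theta(a,b)=\bigcup_g\Theta_g$.

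We measure the design at a single vector by

$$\kappa(\beta)=\inf\left\{\frac{\|X(\beta-v)\|^2}{n\|\beta-v\|^2}:\ v\in L_g,\ g\in\mathbb G,\ v\ne\beta\right\}.$$

For $\kappa_0>0$, the parameter set is

$$\Theta=\{\beta\in\Theta(a,b):\kappa(\beta)\ge\kappa_0\}.$$

The number $\kappa(\beta)$ is at least the smallest $2s$-sparse eigenvalue of $X^\top X/n$. It involves only subspaces of dimension at most $K+1$, so for a given $\beta$ it is positive for almost every $X$ with $n\ge K+1$. Other vectors of $\Theta(a,b)$ need not be identifiable.

For $0<\delta<s$, which acts as a tolerated number of errors, define

$$a_\delta=\sqrt{2\log(p/\delta)}+\sqrt{2\log(s/\delta)},\qquad b_\delta^2=\max\{8\log(s/\delta),\,16\log(K/\delta)\}.$$

In all limits $\eta\in(0,1)$ is fixed and $s/\delta\to\infty$. All other quantities may vary freely. Our signal assumption is

(A2) $\sqrt{n\kappa_0}\,a/\sigma\ge(1+\eta)a_\delta$ and $\sqrt{n\kappa_0}\,b/\sigma\ge(1+\eta)b_\delta$.

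By rescaling $y$, $X$ and $\beta$, we may work in *standard units*, $\sigma^2=n\kappa_0=1$.

Convex Gaussian hypotheses can be tested at no cost in dimension (Goldenshluger et al. 2015). Our difficulty is that the sets $\Theta\cap\Theta_g$ need not be convex, and the convex hulls of their images under $X$ need not be separated. The next lemma overcomes this.

**Lemma 3** *In standard units, let $\beta$ be random with finite support in $\Theta$. Put $G=G(\beta)$, $\gamma=\min\{a,b\}$ and*

$$H(t,u)=H(G\mid\sqrt tX\beta+\xi,\ \sqrt u\beta+\zeta),$$

*where $\xi,\zeta$ are independent standard normal vectors. Let $0<\theta<1/4$.*

1. *$H(1-\theta,0)\le H(0,1-4\theta)+EK(G)/(4\theta^3\gamma^2)$.*
2. *If $\gamma\ge2/\theta$, then $H(1-\theta,0)\le H(0,8(1-4\theta)/9)$.*
3. *If $\Theta=\Theta(a,b)$, then $H(1-\theta,0)\le H(0,1-\theta)$.*

In part 1 we control a posterior covariance by averaging over the noise level, an idea taken from stochastic localization (Eldan 2020).

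### 3.3 Algorithm

Lemma 3 leads to the sequence model $Z=\beta+\zeta$. There, large groups can be located by their centres and small groups by spacings.

**Algorithm 1** Set $b'=(1+\eta)b_\delta$, $q=\lceil b'^2\rceil$ and $z_0=\sqrt{2\log(p/\delta)}+\eta a_\delta/2$.

1. Assign every $j$ with $Z_j\le z_0$ to the zero group and remove it.
2. While some interval $[x-2,x+2]$ contains at least $q$ remaining values, choose $x$ to maximize this count. Make one group of all remaining values within $b'/2$ of $x$, and remove them.
3. Sort the remaining values and cut at every spacing larger than $b'/2$.
4. Order the positive groups by their mean values.

**Lemma 4** *Let $a\ge(1+\eta)a_\delta$ and $b\ge(1+\eta)b_\delta$. Algorithm 1 returns $G(\beta)$ with probability at least $1-o(\delta)$, uniformly on $\Theta(a,b)$. Moreover, $H(G(\beta)\mid Z)=o(\delta)$ uniformly over finitely supported priors on $\Theta(a,b)$.*

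### 3.4 Oracle risk and oracle recovery

Our main result concerns the mean-squared error.

**Theorem 2** *Under (A1)–(A2), for every design there is an estimator $\hat\beta\ge0$ such that, uniformly in $\beta^0\in\Theta$,*

$$\frac1nE\|X\hat\beta-X\beta^0\|^2\le\frac{\sigma^2}n\{K^0(1+o(1))+o(\delta)\}.$$

*In particular, for $\delta=K$ the risk is at most $K\sigma^2(1+o(1))/n$.*

Taking $\delta\le1$ leads to recovery of the oracle itself.

**Theorem 3** *Assume (A1)–(A2) with $\delta\le1$, and one of the following:*

*(a) $\kappa(\beta)\ge\kappa_0$ for all $\beta\in\Theta(a,b)$;*

*(b) (A2) also holds with $8\kappa_0/9$ in place of $\kappa_0$;*

*(c) $K=o(\log(s/\delta))$.*

*Then there is an estimator $\hat\beta\ge0$ with the following properties, uniformly in $\beta^0\in\Theta$.*

1. *It equals $\hat\beta^{\rm ora}$ and has the same groups as $\beta^0$ with probability $1-o(\delta)$ under (a) or (b), and $1-o(1)$ under (c).*
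2. *$n^{-1}E\|X\hat\beta-X\beta^0\|^2=n^{-1}K^0\sigma^2(1+o(1))$.*

Under (a) or (b), the choice $\delta=n^{-1}(\log n)^{-1/2}$ gives both conclusions of Qin et al. (2021, Theorem 1). The next result shows that $a_\delta$ and $b_\delta$ cannot be lowered.

**Theorem 4** *Suppose $n\kappa_0\|v\|^2\le\|Xv\|^2\le n\kappa_1\|v\|^2$ for all $v$ with at most $2s$ non-zero entries. Suppose also that*

$$\sqrt{n\kappa_1}\,a/\sigma\le(1-\eta)a_\delta,\qquad\text{or}\qquad K\ge2\ \text{ and }\ \sqrt{n\kappa_1}\,b/\sigma\le(1-\eta)b_\delta.$$

1. *If $\delta=1$, then $\sup_{\hat\beta}\inf_{\beta^0\in\Theta}\mathrm{pr}(\hat\beta\text{ has the same groups as }\beta^0)\to0$.*
2. *If $\delta\ge K$ is an integer and $\kappa_1/\kappa_0=O(1)$, then $\inf_{\hat\beta}\sup_{\beta^0\in\Theta}E\|X\hat\beta-X\beta^0\|^2/(\sigma^2\delta)\to\infty$.*

The bounds match when $\kappa_1/\kappa_0\to1$. This holds for orthogonal designs, and with high probability for independent Gaussian entries when $n\gg s\log(ep/s)$.

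## 4 Comparison of the conditions

Let $X^\top X=nI$ with $p>s$, and take two positive groups of size $s/2$ at distance $b$. Exchanging one feature from each group shows that $C_{\min}\le2b^2$, while $\bar T\ge\log\{\binom s{s/2}/2\}$. The requirements for consistent recovery are as follows.

| Result | Required value of $nb^2/\sigma^2$ |
|---|---|
| Qin et al. (2021) | at least of order $s+\log p$ |
| Wang et al. (2024) | at least of order $\log p$ |
| Theorems 3 and 4 | $(8+o(1))\log s$ |

With many groups, risk and recovery separate. Let $s=p^{1/2}$ and $K=p^{1/3}$, and use units of $\sigma^2\log p/n$. The recovery threshold is $(a^2,b^2)=(3+2\sqrt2,\,16/3)$, whereas the oracle risk threshold is $(3,\,4/3)$.

## 5 Conclusions

We have weakened the condition for constrained least squares and located the threshold for oracle risk under a local condition on the design. The recovery threshold is exact in cases (a) and (c) of Theorem 3. We do not know whether the factor $9/8$ in case (b) is needed.

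The estimators of Theorems 2 and 3 come from a minimax argument and use $\sigma$, $\kappa_0$, $s$ and $K$. We do not claim that they are efficiently computable. If $X^\top X\succeq n\kappa_0I$, however, adding independent Gaussian noise to the least squares estimator produces the sequence model. Algorithm 1 then recovers the groups at the threshold in polynomial time.

## Appendix

**Proof of Theorem 1** Let $\sigma=1$, $\mu=X\beta^0$, $P=P_{G^0}$ and $u_G=(I-P_G)\mu$. Let $R_G$ project onto the orthogonal complement of $V_G\cap V_{G^0}$ in $V_G$. With $\lambda=(2+\eta)/(2+2\eta)<1$, put

$$\Xi=\max_{G\in\mathcal T}\left(\|R_G\epsilon\|^2+2|u_G^\top\epsilon|-\lambda D_G\right).$$

The term $G=G^0$ is zero, so $\Xi\ge0$. The variables $\|R_G\epsilon\|^2\sim\chi^2_{r_G}$ and $u_G^\top\epsilon\sim N(0,D_G)$ are independent. Markov's inequality with exponent $1/4$ gives, for $x\ge0$,

$$\mathrm{pr}(\Xi>x)\le2e^{-x/4}\sum_{G\ne G^0}2^{r_G/2}e^{D_G/8-\lambda D_G/4}=2\Upsilon e^{-x/4}.\tag{3}$$

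Since $\|P_G\epsilon\|^2\le\|P\epsilon\|^2+\|R_G\epsilon\|^2$, expanding the residual gives

$$\|(I-P_G)y\|^2\ge\|(I-P)y\|^2+(1-\lambda)D_G-\Xi.\tag{4}$$

As $\Upsilon<1$, we have $D_G>0$ for every $G\ne G^0$. Applied to the groupings $G^{(k)}$ that delete the $k$th true group, this shows that the grouped design has full rank. The $k$th unconstrained least squares level has mean equal to $D_{G^{(k)}}^{1/2}$ times its standard deviation. So all these levels are positive, except with probability at most $\sum_ke^{-D_{G^{(k)}}/2}\le\Upsilon$.

Let $\mathcal E$ be the event that they are positive and $\Xi=0$. Then $\mathrm{pr}(\mathcal E^c)\le3\Upsilon$. On $\mathcal E$, (4) gives $\hat\beta^{\rm cons}=\hat\beta^{\rm ora}$, with loss $\|P\epsilon\|^2$.

In general, let $\hat\beta^{\rm cons}\in L_G$ and $\hat\mu=X\hat\beta^{\rm cons}$. From $\|y-\hat\mu\|^2\le\|\epsilon\|^2$ and (4),

$$(1-\lambda)D_G+\|\hat\mu-P_Gy\|^2\le\|P\epsilon\|^2+\Xi.$$

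Also $\|P_G\epsilon\|^2\le\|P\epsilon\|^2+\Xi+D_G$ and $\hat\mu-\mu=(\hat\mu-P_Gy)+P_G\epsilon-u_G$. Hence $\|\hat\mu-\mu\|^2\le C_\eta(\|P\epsilon\|^2+\Xi)$. By (3), the right side has second moment $O((K^0)^2)$. The Cauchy–Schwarz inequality on $\mathcal E^c$ and $E\|P\epsilon\|^2=K^0$ finish the proof. □

**Proof of Lemma 1** Let $\pi$ be the law of $\beta$. For $z\in\mathbb R^p$ put

$$\Lambda_g=\sum_{\beta:G(\beta)=g}\pi_\beta\exp(z^\top\beta-\beta^\top\Gamma\beta/2).$$

At $z=W^\top(\text{data})$, the sum $\sum_g\Lambda_g$ is the density of the data relative to pure noise, and $w=\Lambda/\sum_g\Lambda_g$. By homogeneity, $\Psi=EF(\Lambda)$ with $z\sim N(0,\Gamma)$.

Gaussian interpolation gives

$$\frac{d\Psi}{dx}=E\left[\left\{\partial_x+\tfrac12\mathrm{tr}(D\nabla_z^2)\right\}F(\Lambda)\right].$$

It applies because all terms grow at most exponentially in $\|z\|$. The operator in braces annihilates each $\Lambda_g$, and $\nabla_z\Lambda_g=\Lambda_gm_g$. The chain rule leaves $\frac12E\sum F_{gg'}(\Lambda)\Lambda_g\Lambda_{g'}m_g^\top Dm_{g'}$.

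Changing the measure back gives the first formula. The second follows from Euler's identity $\sum_{g'}F_{gg'}(w)w_{g'}=0$. □

**Proof of Lemma 2** Jensen's inequality removes randomization. Fix $\beta_*\in\Theta$. For $\varepsilon>0$, let $\mathcal K_{\beta,\varepsilon}$ be the set of $\mathcal A$-valued rules in $L^2(\mathrm{pr}_{\beta_*})$ with risk at most $c_\beta+\varepsilon$ at $\beta$.

These sets are convex. They are closed by Fatou's lemma and the equivalence of the Gaussian laws, so they are weakly closed. Each $\mathcal K_{\beta_*,\varepsilon}$ is bounded and hence weakly compact. It therefore suffices to prove the finite intersection property.

On a finite subset of $\Theta$, the vectors that dominate the risk vector of some bounded rule form a convex set. Suppose it missed $\{r:r_\beta<c_\beta+\varepsilon\text{ for all }\beta\}$. A separating hyperplane would then give a prior under which every bounded rule has Bayes risk at least $\sum\pi_\beta c_\beta+\varepsilon$. This contradicts the hypothesis. □

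**Proof of Lemma 3** At $(t,u)$, let $\Sigma_g=\mathrm{cov}(X\beta\mid\text{data},G=g)$ and

$$A=E\sum_{g,g'}w_gw_{g'}\|X(m_g-m_{g'})\|^2=2E\|X(m_G-m)\|^2,\qquad B=E\sum_{g,g'}w_gw_{g'}\|m_g-m_{g'}\|^2.$$

Lemma 1 with $F(w)=\sum_gw_g\log(w_g/\sum_{g'}w_{g'})$ gives

$$\partial_tH=-A/4,\qquad\partial_uH=-B/4.\tag{5}$$

Next condition the prior on $G=g$ and treat each support point as its own class. Apply Lemma 1 to $F(w)=\|\sum w_\beta X\beta\|^2/\sum w_\beta$. On the simplex its second derivatives are $2\langle X(\beta-m_g),X(\beta'-m_g)\rangle$. After averaging over $g$, this gives the identity in

$$\partial_tE\,\mathrm{tr}\,\Sigma_G=-E\|\Sigma_G\|_F^2,\qquad E\,\mathrm{tr}\,\Sigma_G\le EK(G)/t.\tag{6}$$

The inequality holds because $Xm_G$ has no larger mean-squared error than $t^{-1/2}P_G(\sqrt tX\beta+\xi)$.

By convexity, $m_g\in\Theta_g$. If $\Theta=\Theta(a,b)$, then $B\le A$. So $H$ does not increase along the segment from $(0,1-\theta)$ to $(1-\theta,0)$, which is part 3.

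*A rank bound.* For $g\ne g'$, let $J$ be the set of coordinates where $m_g$ and $m_{g'}$ differ by at least $\gamma/2$. Outside $J$ the two vectors have the same zeros, ties and order, so $J\ne\emptyset$. For the same reason, some linear map from $L_g$ to $L_{g'}$ preserves all coordinates outside $J$. Its fixed vectors have codimension at most $|J|$ in $L_g$. Therefore

$$\max\{1,\ \dim L_g-\dim(L_g\cap L_{g'})\}\le|J|\le4\|m_g-m_{g'}\|^2/\gamma^2.\tag{7}$$

Let $Q_{gg'}$ project onto $(I-P_{g'})V_g$, so that $Q_{gg}=0$. Its rank is at most the right side of (7).

*Use of the local eigenvalue.* Choose a linear map $T:L_g\to L_{g'}$ with $XT=P_{g'}X$ on $L_g$. For $\beta\in\Theta\cap\Theta_g$, put $v=m_{g'}+T(\beta-m_g)\in L_{g'}$. Then $\|\beta-v\|\le\|X(\beta-v)\|$ and

$$X(\beta-v)=X(m_g-m_{g'})+Q_{gg'}X(\beta-m_g).$$

Given the data and $G=g$, the vector $\beta-v$ has mean $m_g-m_{g'}$. Jensen's inequality yields

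$$\|m_g-m_{g'}\|^2\le\|X(m_g-m_{g'})\|^2+\mathrm{tr}(Q_{gg'}\Sigma_g).\tag{8}$$

*Part 1.* By the rank bound,

$$\mathrm{tr}(Q_{gg'}\Sigma_g)\le\frac2\gamma\|m_g-m_{g'}\|\,\|\Sigma_g\|_F\le\theta\|m_g-m_{g'}\|^2+\frac{\|\Sigma_g\|_F^2}{\theta\gamma^2}.$$

With (8), this gives $(1-\theta)B-A\le E\|\Sigma_G\|_F^2/(\theta\gamma^2)$.

For $t_0\in[\theta,2\theta]$, follow the path $t=t_0+x$, $u=(1-\theta)(1-3\theta-x)$ for $0\le x\le1-3\theta$. It starts with $u\ge1-4\theta$ and ends with $u=0$ and $t\le1-\theta$. Since $H$ is non-increasing in both arguments, (5) gives

$$H(1-\theta,0)-H(0,1-4\theta)\le\frac1{4\theta\gamma^2}\int_0^{1-3\theta}E\|\Sigma_G\|_F^2\,dx.$$

Now average over $t_0$. For fixed $x$, the value of $u$ is fixed and $t$ runs over an interval of length $\theta$ in $[\theta,\infty)$. By (6), the averaged integrand is at most $EK(G)/\theta^2$. This proves part 1.

*Part 2.* Let $f_g$ be the joint density of the data and the event $G=g$. Put $f=\sum_gf_g$ and $\omega=f_gf_{g'}/f$. Differentiating in the first observation, with $\psi_g=\nabla\log f_g$, we have

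$$\nabla\psi_g=t\Sigma_g-I,\qquad\nabla\log\omega=\psi_g+\sqrt tX(m_{g'}-m).$$

The matrix $Q=Q_{gg'}$ is non-random and $\omega\le f_g$ has Gaussian tails. Integration by parts gives

$$\int\omega\{t\,\mathrm{tr}(Q\Sigma_g)-\mathrm{rank}\,Q\}=-\int\omega\,\langle Q\psi_g,\psi_g+\sqrt tX(m_{g'}-m)\rangle\le\frac t4\int\omega\,\|X(m_{g'}-m)\|^2.$$

Sum over $g,g'$ and use (7) and (8). We obtain $B\le9A/8+4B/(t\gamma^2)$. Hence, for $t\ge\theta$ and $\gamma\ge2/\theta$,

$$(1-\theta)B\le9A/8.\tag{9}$$

By (5), $H$ does not increase along the segment from $(\theta,\,8(1-\theta)(1-2\theta)/9)$ to $(1-\theta,0)$. Part 2 follows. □

**Proof of Lemma 4** Decreasing $b$ enlarges the class, so let $b=b'$. Eventually $b>12$. We use $\mathrm{pr}(|\zeta_j|\ge x)\le e^{-x^2/2}$.

Let $S$ be the support of $\beta$, and let $U$ be its symmetric difference with $\{j:Z_j>z_0\}$. Then

$$E|U|\le pe^{-z_0^2/2}+se^{-(a-z_0)^2/2}\le N_0:=2\delta e^{-\eta^2a_\delta^2/8}.$$

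Call a positive group *large* if it has at least $q$ members and *small* if it has fewer than $2q$. It may be both. Let $D\subset S$ be the union of

(i) all $j\in S$ with $|\zeta_j|\ge b/2-4$;

(ii) every large group in which at least half the members have $|\zeta_j|>2$;

(iii) every small group $G_k$ with a member $j$ such that $|\zeta_i-\zeta_j|\ge b/2$ for some $i$ in a small group $G_l$ with $|l-k|\le1$.

Since $\mathrm{pr}(|\zeta_j|>2)<1/16$, a group of size $r\ge q$ falls under (ii) with probability at most $2^r16^{-r/2}\le2^{-q}$. Hence, for $b_\delta\ge16/\eta$,

$$E|D|\le se^{-(b-8)^2/8}+s2^{-q}+24Kq^3e^{-b^2/16}\le N_1:=C\delta b_\delta^6e^{-\eta b_\delta^2/8}.$$

We claim that steps 2–4, run on $S\setminus D$, return the true ordered partition of that set. By (i), surviving values from different groups are correctly ordered and more than 8 apart. So the interval chosen in step 2 meets exactly one group. This group is large; call its level $\alpha$.

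By (ii), more than half of its members lie in $[\alpha-2,\alpha+2]$, and all of these survive. The chosen interval contains at least as many members, so the two intervals intersect and $|x-\alpha|\le4$. By (i), the remaining values within $b/2$ of $x$ are exactly the survivors of this group. The argument repeats at each pass.

When step 2 stops, every remaining group is small. By (iii), its diameter is below $b/2$, and remaining groups with consecutive indices are more than $b/2$ apart. Other pairs are more than $b$ apart by (i). This proves the claim. In particular, the algorithm fails with probability at most $N_0+N_1=o(\delta)$.

For the entropy, let $k_j$ be the integer nearest to $\zeta_j/b$, for $j\in S$. Then $E\sum_j2|k_j|\le4se^{-b^2/8}\le N_1$. From $Z$, $U$, $D$ and $(k_j)$ we know $S$, the ordered partition of $S\setminus D$, and numbers $Z_j-bk_j$ within $b/2$ of each $\beta_j$.

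Insert the members $j$ of $D$ one at a time. An existing group can be left unresolved relative to $j$ only if its level is within $2b$ of $\beta_j$. There are at most five such groups, so $j$ has at most eleven possible positions.

Non-negative integer variables, $r$ in number and with total mean at most $N$, have joint entropy at most $N\log(e+er/N)$. This follows by comparison with geometric laws. We apply it to the indicators of $U$ and, given $S$, to the indicators of $D$ and to the $k_j$, coded as non-negative integers at most $2|k_j|$. The chain rule gives

$$H(G\mid Z)\le N_0\log(e+ep/N_0)+2N_1\log(e+es/N_1)+N_1\log11.$$

This is $o(\delta)$, because $\log(p/\delta)\le a_\delta^2$ and $\log(s/\delta)\le b_\delta^2$. □

**Proof of Theorem 2** Use standard units, so that $\gamma^2\ge8\log(s/\delta)\to\infty$. Fix $\theta>0$ with $\sqrt{1-4\theta}\,(1+\eta)\ge1+\eta/2$, and take any finitely supported prior on $\Theta$. Lemma 4, with $\eta/2$ in place of $\eta$, gives $H(0,1-4\theta)=o(\delta)$ uniformly in the prior.

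By (5), there is a $t\in[1-\theta,1]$ such that, at $(t,0)$,

$$A\le4H(1-\theta,0)/\theta.\tag{10}$$

The data at $(t,0)$ can be simulated from $y$ by scaling and adding noise. So $Xm$ is a bounded randomized rule. By (6), (10) and Lemma 3(1),

$$E\|X(m-\beta)\|^2=E\,\mathrm{tr}\,\Sigma_G+\frac A2\le\left(\frac1{1-\theta}+\frac1{2\theta^4\gamma^2}\right)EK(G)+\frac{o(\delta)}\theta.$$

Apply Lemma 2 with $\mathcal A=\{X\beta:\beta\ge0\}$ and squared loss. It gives one rule that satisfies this bound at every $\beta^0\in\Theta$, with $K^0$ in place of $EK(G)$. Let $\hat\beta$ be its non-negative preimage of least norm, and let $\theta\to0$ sufficiently slowly. □

**Proof of Theorem 3** Use standard units and fix $\theta$ as above. By Lemmas 3 and 4, $H(1-\theta,0)\le h$ for all finitely supported priors on $\Theta$. Here $h=o(\delta)$ under (a) or (b), and $h=o(1)$ under (c). Since $Ke^{-a^2/2}\le s(\delta/s)^4=o(\delta)$, we may assume $h\ge Ke^{-a^2/2}$. Put $x=\sqrt{2\log(1/h)}$ and $\rho(k)=3(\sqrt k+x)$.

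An action is a pair $(\nu,v)$, where $\nu$ is a probability vector on $\mathbb G$ and $v\in\{X\beta:\beta\ge0\}$. With $G=G(\beta)$, define the convex loss

$$\ell_\beta=\sum_{g\ne G}\nu_g\{1+(K(g)-K(G))_+\}+\{\|v-X\beta\|-\rho(K(G))\}_+^2.$$

Given a prior, choose $t$ as in (10) and use the action $(w,Xm)$. By (7) and (9), the first term has mean at most $8B/\gamma^2\le A$.

For the second term, put $e=P_G\xi/\sqrt t$. Then $X(m_G-\beta)=e-E(e\mid\text{data},G)$. Jensen's inequality, $t\ge1/2$ and Gaussian concentration of $\|P_G\xi\|$ give

$$E\{\|X(m_G-\beta)\|-\rho(K(G))\}_+^2\le8E\{\|P_G\xi\|-\sqrt{K(G)}-x\}_+^2\le16h.$$

The second term thus has mean at most $A+32h$. By (10) and Lemma 2, some rule $(\nu,v)$ has $E\ell\le Ch$ at every $\beta^0\in\Theta$, where $\ell=\ell_{\beta^0}$.

We now define the estimator. If some $g$ has $\nu_g>1/2$, compute a non-negative least squares fit $\check\beta$ on $L_g$. Accept it if $\|X\check\beta-v\|\le2\rho(K(g))$. In all other cases return the non-negative preimage of $v$ of least norm. Any such $g$ has $K(g)\le K^0+2\ell$, so we always have

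$$\|X\hat\beta-X\beta^0\|^2\le C(K^0+x^2+\ell).\tag{11}$$

Let $\mathcal E$ be the event that $\ell<1/2$, that $\|P_{G^0}\epsilon\|\le\rho(K^0)/3$, and that the unconstrained least squares levels on $G^0$ are positive and distinct. The bound on $\kappa(\beta^0)$ gives $\|Xv'\|\ge\|v'\|$ for $v'\in L_{G^0}$. These levels are therefore non-degenerate Gaussian with variances at most one, and

$$\mathrm{pr}(\mathcal E^c)\le2E\ell+h+Ke^{-a^2/2}=O(h).$$

On $\mathcal E$ we have $\nu_{G^0}>1/2$ and $\|X\hat\beta^{\rm ora}-v\|\le4\rho(K^0)/3+1\le2\rho(K^0)$. So $\hat\beta=\hat\beta^{\rm ora}$, which proves part 1.

The loss on $\mathcal E$ is $\|P_{G^0}\epsilon\|^2$. By Cauchy–Schwarz, it contributes $K^0(1+o(1))$ to the risk. By (11), the contribution of $\mathcal E^c$ is $O\{(K^0+x^2)h\}=o(K^0)$. □

**Proof of Theorem 4** Here $\Theta=\Theta(a,b)$. Rescale so that $\sigma^2=n\kappa_1=1$.

Let $v_1,\dots,v_M$ be orthogonal vectors of norm $\Delta$. Let $T$ be a uniform $r$-subset of $\{1,\dots,M\}$, where $r\le M/2$ and $r\to\infty$. Suppose that $\beta_T=\beta_*+\sum_{i\in T}v_i$ always lies in $\Theta$. We claim that every rule identifies $T$ with probability tending to zero if

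$$\Delta\le(1-\eta/2)\left(\sqrt{2\log M}+\sqrt{2\log r}\right).\tag{12}$$

Apply Lemma 1 to the simple hypotheses $\beta_T$, with $D=I-X^\top X$ and $F(w)=(\sum_gw_g^k)^{1/k}$ for $k>1$. The mixed derivatives of $F$ are non-positive, and the quadratic form of $D$ is non-negative on the differences $\beta_T-\beta_{T'}$. Letting $k\to\infty$ shows that the optimal success probability $E\max_gw_g$ is at most its value for the identity design.

For that design, the Bayes rule selects the $r$ largest of $\Delta I_{\{i\in T\}}+\zeta_i$. It succeeds only if

$$\max_{i\notin T}\zeta_i+\max_{i\in T}(-\zeta_i)\le\Delta.$$

The left side is $\sqrt{2\log(M-r)}+\sqrt{2\log r}+o_p(1)$, which proves the claim.

Let $e_i$ be the coordinate vectors. We use three families.

(I) Take $\beta_*=0$, $v_i=ae_i$, $M=p$ and $r=\lfloor s/2\rfloor$.

(II) Take $\beta_*=a\sum_{j\le s}e_j$, $v_i=be_i$, $M=s-1$ and $r=\lfloor M/2\rfloor$.

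(III) Take $M=\lfloor K/2\rfloor$, $r=\lfloor M/2\rfloor$, $\beta_*=\sum_{i\le M}(a+2ib)(e_{2i-1}+e_{2i})$ and $v_i=b(e_{2i}-e_{2i-1})/2$. Here $\Delta=b/\sqrt2$.

Family (I) lies in $\Theta$, and so do (II) and (III) when $K\ge2$. In each family the groups determine $T$, even without their order.

If $a\le(1-\eta)a_1$, then (I) eventually satisfies (12). If $b\le(1-\eta)b_1$, then (II) does so when $K\le\sqrt s$, and (III) does so when $K>\sqrt s$. This proves part 1.

For part 2, increase the deficient parameter to $(1-\eta)a_\delta$ or $(1-\eta)b_\delta$. This only shrinks $\Theta$. Form $\delta$ disjoint blocks of $\lfloor p/\delta\rfloor$ features. On each, place an independent copy of (I) or (II), with $(p,s)$ replaced by $(\lfloor p/\delta\rfloor,\lfloor s/\delta\rfloor)$. The resulting vector lies in $\Theta$. As $b_\delta^2=8\log(s/\delta)$, condition (12) eventually holds in each block, and $\Delta\to\infty$.

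Given $\hat\beta$, let $\tilde\beta$ minimize $\|X(\hat\beta-\tilde\beta)\|$ over the support of this prior. Then $\|X(\hat\beta-\beta)\|^2\ge n\kappa_0\|\tilde\beta-\beta\|^2/4$. The claim, applied conditionally on the other blocks, shows that $\tilde\beta$ is eventually wrong on each block with probability at least $1/2$. Hence

$$E\|X(\hat\beta-\beta)\|^2\ge\frac{\kappa_0}{8\kappa_1}\,\delta\Delta^2,$$

which proves part 2. □
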